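# How Much Entanglement Do Cooperating Transmitters Need? A Logarithmic Threshold for Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number $K$ of entangled transmitters on a discrete memoryless multiple access channel without state or feedback. Channels built from nonlocal games show that entanglement can raise the sum capacity, and we ask how much entanglement a large gain requires. Let every input alphabet have at most $2^N$ symbols, and let every transmitter hold $\theta\log N$ qubits per channel use, where $1/(N\log N)\le\theta\le1$. We prove that the gain is $O(N\sqrt{\theta\log(2/\theta)})$ for every such channel and arbitrary block codes. For large $N$, there is a game channel whose gain is at least $N\sqrt\theta/5$ throughout this range, even with separate receivers. Hence the largest gain is $o(N)$ exactly when the entanglement rate is $o(\log N)$. When the rate is $\omega(\log N)$, the largest gain is $(K-1-o(1))N$, which asymptotically matches what unlimited entanglement can give.

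## I. Introduction

Entanglement between transmitters can increase the capacity of a classical network [1]–[5]. The standard examples come from nonlocal games. Each transmitter inputs a question and an answer, and the channel delivers the questions more reliably when the game is won. Nam et al. [1] identified a general class of such *game channels*. They proved a strict gain in sum capacity whenever the game is a pseudo-telepathy game, for both interference channels (ICs) and multiple access channels (MACs).

Their scheme consumes a fresh entangled state at every channel use, and their capacity does not charge for it. If the channel is enlarged by running copies of the game in parallel, the entanglement consumed grows in proportion to the number of bits sent. This leads us to ask: *on a channel with $N$-bit inputs, how large a gain in sum capacity can $E$ qubits per transmitter and channel use provide?*

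Previous works address other aspects of this question. Leditzky et al. [3] showed that attaining the optimal rate of a fixed MAC may require unbounded entanglement. Pereg, Deppe, and Boche [5] introduced the entanglement rate used here and gave an achievable region for it. Yao and Jafar [6] proved that, without channel state, the sum capacity can grow by at most a factor $K$, and reported that the known quantum gains did not exceed 6%. They later approached the factor $K$ with no-signaling correlations [7]. We know of no earlier result that determines how the entanglement needed for a large gain scales with the channel.

In this work, we show that for fixed $K$ the relevant scale is $E\asymp\log N$. Below this scale, no MAC gains a constant fraction of $N$, whatever state and block measurements are used. Above it, game channels approach the largest gain that unlimited entanglement allows. For $1/N\le E\le\log N$ and large $N$, we determine the largest gain up to a factor $O(\sqrt{\log(2/\theta)})$, where $\theta=E/\log N$. It grows like $\sqrt\theta$ up to this factor, whereas using a strongly entangled strategy for a fraction of the time gives only linear growth.

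Our construction builds on earlier ideas. The state and measurements are modeled on the Bell violations of Junge and Palazuelos [8] and Regev [9]. Gavinsky [10] showed that few ebits can replace exponentially more classical communication in a game. Noorzad et al. [11] used random erasure patterns to obtain large gains from a helper that sees all messages, and square-root gains are known for such helpers [12]. Our bound on classical transmitters follows the pattern of [7], [11].

The converse is the main technical step. It extends the wringing method of Dueck and Ahlswede [13], [14] to entangled encoders. We use a divergence penalty as in [15], and obtain an inequality of the shape that defines Kosut's wringing dependence [16]. The new ingredient is a family of reference measures that interpolates between product and quantum distributions and is closed under conditioning. A partition argument in the spirit of weak regularity [17] then compares the resulting single-letter distribution with independent inputs.

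The converse concerns MACs, while the constructions work for both MACs and ICs. Section II describes the model. Section III presents the channels, the theorems, and their proofs. Section IV discusses what remains open.

## II. System Model and Preliminaries

*Notation:* Logarithms are base 2, and $[K]=\{1,\dots,K\}$. We write $x=(x_1,\dots,x_K)$ for the inputs at one channel use and $x^n$ for the inputs at $n$ uses. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants in $O(\cdot)$ depend only on $K$ and, where it appears, the parameter $r$.

### A. Communication without transmitter cooperation

A discrete memoryless MAC $W(y|x)$ has finite alphabets. It has *$N$-bit inputs* if $|\mathcal X_i|\le2^N$ for all $i\in[K]$. The messages $M_i$ are independent and uniform, and we use the average error criterion. In an IC, $y=(y_1,\dots,y_K)$ and receiver $i$ decodes $M_i$ from $Y_i^n$. Merging the receivers turns an IC into a MAC and cannot lower any capacity.

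Let $\mathcal I(P)$ be the mutual information $I(X;Y)$ when $X\sim P$. The classical sum capacity of a MAC, with or without shared randomness, is [18]

$$\mathcal C_s^{\rm C}(W)=\max_{P_1,\dots,P_K}\mathcal I(P_1\times\dots\times P_K).\tag{1}$$

For a mixture $P=\sum_tw_tP_t$, concavity and the chain rule give

$$\sum_tw_t\mathcal I(P_t)\le\mathcal I(P)\le\sum_tw_t\mathcal I(P_t)+H(w).\tag{2}$$

Two distributions $P,P'$ have a common component of weight $1-\frac12\|P-P'\|_1$. For $N$-bit inputs we have $\mathcal I\le KN$, so (2) implies

$$\mathcal I(P)\le\mathcal I(P')+\tfrac12KN\|P-P'\|_1+1.\tag{3}$$

### B. Communication with limited entanglement

**Definition 1** (following [5]). In a blocklength-$n$ code with *entanglement rate* $E$, the transmitters share a state on $\mathcal H_1\otimes\dots\otimes\mathcal H_K$ with $\dim\mathcal H_i\le2^{nE}$. Transmitter $i$ applies a measurement (POVM) that depends on $M_i$, and sends its outcome $X_i^n$. The resulting sum capacity is $\mathcal C_s^{\rm Q}(W,E)$. The *largest gain* is

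$$\Delta_K(N,E):=\sup_W\left[\mathcal C_s^{\rm Q}(W,E)-\mathcal C_s^{\rm C}(W)\right],$$

where $W$ ranges over $K$-transmitter MACs with $N$-bit inputs.

The error probability is linear in the state, so we may assume that the state is pure. For the same reason, additional shared randomness does not help. Clearly, $\Delta_K$ is nondecreasing in $E$.

**Remark 1.** We have $\mathcal C_s^{\rm Q}\le K\mathcal C_s^{\rm C}$ [6, Thm. 3]. Indeed, $M_i$ is independent of the other transmitters' inputs $X_{-i}^n$. Fano's inequality therefore gives $nR_i\le\sum_jI(X_{i,j};Y_j|X_{-i,j})+o(n)\le n\mathcal C_s^{\rm C}+o(n)$. Since also $\mathcal C_s^{\rm Q}\le KN$,

$$\Delta_K(N,E)\le(K-1)N\quad\text{for every }E.\tag{4}$$

### C. Nonlocal games

A game has finite question sets $\mathcal Q_i$, finite answer sets $\mathcal A_i$, and a winning condition. We write $p_w$ for the winning probability of a strategy under independent uniform questions.

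We need only the simplest game channels of [1], which go back to [3]. The inputs are $x_i=(q_i,a_i)$. If they satisfy the winning condition, then $Y_i=q_i$ for every $i$. Otherwise, the $Y_i$ are independent and uniform on $\mathcal Q_i$.

## III. Main Results

### A. Game channels from random bases

Our games have long questions and short answers. Fix $K\ge2$ and an integer $r\ge1$. For a large integer $N$, put

$$d=N^{18},\qquad m=N-\lceil(K-1)r\log(2d)\rceil=N-O(\log N).$$

**Definition 2.** In the *random-bases game*, $\mathcal Q_i=[2^m]$, and every pair of players has $r$ simultaneous rounds. For each player, question, and round involving that player, an orthonormal basis of $\mathbb R^d$ is drawn independently from the Haar measure and then fixed.

For each of its rounds, a player answers with a vector of the basis attached to its question, multiplied by a sign. A round is *positive* if the two chosen vectors have positive inner product. A pair *passes* if at least $3r/4$ of its rounds are positive. The players win if every pair passes.

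There are $(2d)^{(K-1)r}$ answers per player, so the game channel has $N$-bit inputs.

In each round, the quantum strategy uses one copy of

$$\psi_\eta=\sqrt{1-\eta^2}\,|00\rangle+\frac{\eta}{\sqrt d}\sum_{t=1}^d|tt\rangle .$$

A player with basis $u_1,\dots,u_d$ measures the rank-one POVM given by the $2d$ vectors $(|0\rangle+\sqrt d\,u)/\sqrt{2d}$, $u\in\{\pm u_1,\dots,\pm u_d\}$, and answers $u$. If the other player has basis $v_1,\dots,v_d$, the outcome $(u,v)$ has probability

$$\frac1{4d^2}\left(\sqrt{1-\eta^2}+\eta\sqrt d\,\langle u,v\rangle\right)^2 .$$

Almost surely, no $\langle u_k,v_l\rangle$ vanishes. Using $\sum_{k,l}\langle u_k,v_l\rangle^2=d$, we obtain

$$\Pr(\text{positive})=\frac12+\eta\sqrt{1-\eta^2}\,Z,\qquad Z=d^{-3/2}\sum_{k,l}|\langle u_k,v_l\rangle|.\tag{5}$$

For a standard Gaussian vector $g\in\mathbb R^d$, the mean over the bases is

$$\mathbb EZ=\sqrt d\;\mathbb E|g_1|/\mathbb E\|g\|\ge\sqrt{2/\pi}.\tag{6}$$

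### B. Examples

Both examples take $K=2$, $r=1$, and $N$ large. They follow from Proposition 2 below.

**Example 1.** For suitable bases, the classical sum capacity is at most $N+O(\log N)$. With $19\log N$ ebits per channel use, the sum capacity is at least $1.79N$. Along this family, the gain is exponential in the entanglement rate.

**Example 2.** On the same channel, one ebit per channel use gives a gain of at least $N/(5\sqrt{\log N})$. Running the strategy of Example 1 for a fraction of the time would give a gain of order only $N/\log N$.

### C. The largest gain in sum capacity

**Theorem 1.** *For every $K\ge2$, there are constants $c_K$ and $N_K$ such that the following holds. If $N\ge N_K$, $1/N\le E\le\log N$, and $\theta=E/\log N$, then*

$$\frac15\sqrt\theta\;\le\;\frac{\Delta_K(N,E)}N\;\le\;c_K\sqrt{\theta\log\frac2\theta}.$$

*For each such $N$, a single game channel achieves the lower bound for all these $E$, both as a MAC and as an IC.*

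**Theorem 2.** *Fix $K\ge2$ and a sequence $E_N\ge0$. As $N\to\infty$:*

1. *$\Delta_K(N,E_N)/N\to0$ if and only if $E_N/\log N\to0$.*
2. *$\Delta_K(N,E_N)/N\to K-1$ if $E_N/\log N\to\infty$.*

We prove the converse first and the achievability second, and then combine them.

#### 1) Converse

**Proposition 1.** *Let $W$ be a $K$-transmitter MAC with $N$-bit inputs, $N\ge2$. If $1/N\le E\le\log N$ and $\theta=E/\log N$, then*

$$\mathcal C_s^{\rm Q}(W,E)\le\mathcal C_s^{\rm C}(W)+O\!\left(N\sqrt{\theta\log(2/\theta)}\right).$$

The proof uses three lemmas. The first approximates certain measurement operators by operators of bounded size. The second reduces a block code to a single-letter distribution controlled by those measurement operators. The third shows that operators of bounded size give little gain.

Fix $\alpha\in(0,1]$. Given a density operator $\sigma$ and a projective measurement $\{\Pi_b\}$ on a finite-dimensional space, define

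$$p(b)=\operatorname{Tr}(\Pi_b\sigma),\qquad\sigma_b=\frac{\Pi_b\sigma\Pi_b}{p(b)},\qquad B_b=\sigma_b^{-\alpha/2}\,\Pi_b\,\sigma^{\alpha/2}.\tag{7}$$

All powers are taken on the support. If $p(b)=0$, let $B_b=0$ and let $\sigma_b$ be any density operator. Otherwise, the range of $\Pi_b\sigma^{\alpha/2}$ is the support of $\sigma_b$. In both cases,

$$\Pi_b\,\sigma^{\alpha/2}=\sigma_b^{\alpha/2}B_b.\tag{8}$$

For a family $T=(T_b)$, let $\|T\|_{\rm col}=\|\sum_bT_b^\dagger T_b\|^{1/2}$. This is the operator norm of the map $\phi\mapsto\bigoplus_bT_b\phi$.

**Lemma 1.** *We have $\|B\|_{\rm col}\le1$. For every $\lambda\ge1$, there are operators $L_b$ such that*

$$\|L_b\|^2\le\lambda\,p(b),\qquad\|B-L\|_{\rm col}\le\lambda^{-\alpha/2}.$$

*If $\alpha=1$, then $\|B_b\|^2\le p(b)$.*

*Proof.* Put $B_b(z)=\sigma_b^{-z/2}\Pi_b\sigma^{z/2}$. This function is entire and bounded on the strip $0\le\operatorname{Re}z\le1$.

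Imaginary powers are contractions. Hence $\|B(z)\|_{\rm col}\le1$ when $\operatorname{Re}z=0$. When $\operatorname{Re}z=1$,

$$B_b(z)B_b(z)^\dagger=\sigma_b^{-z/2}\,\Pi_b\sigma\Pi_b\,\sigma_b^{-\bar z/2}\le p(b)I.$$

On that line we thus have $\|B_b(z)\|^2\le p(b)$, and again $\|B(z)\|_{\rm col}\le1$. This settles $\alpha=1$, with $L=B$.

For $\alpha<1$, we use the Poisson formula for the strip [19, Sec. 4.3]. It provides a probability measure $\mu$ on the two boundary lines such that $f(\alpha)=\int f\,d\mu$ for every entire $f$ that is bounded on the strip. Applied to $B(z)$, it gives $\|B\|_{\rm col}\le1$. Applied to $\lambda^{(z-\alpha)/2}B_b(z)$, it gives

$$B_b=\int_{\operatorname{Re}z=0}\lambda^{(z-\alpha)/2}B_b(z)\,d\mu+\int_{\operatorname{Re}z=1}\lambda^{(z-\alpha)/2}B_b(z)\,d\mu .$$

Let $L_b$ be the second integral. Then $\|L_b\|^2\le\lambda^{1-\alpha}p(b)$, and the first integrals have column norm at most $\lambda^{-\alpha/2}$. ∎

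**Lemma 2** (wringing). *Let $(R_1,\dots,R_K)$ be achievable over a MAC with entanglement rate $E$. Let $\alpha\in(0,1]$ and $\kappa,\varepsilon>0$. Then there are a single-letter input distribution $P$, families $(B_{i,x_i})_{x_i\in\mathcal X_i}$ of the form (7), and a vector $\phi$ with $\|\phi\|\le1$, such that*

$$\sum_iR_i\le\mathcal I(P)+\frac{K\alpha E}{\kappa}+\varepsilon\tag{9}$$

*and, for every $x$,*

$$P(x)^{1+\kappa}\le\nu(x):=\Big\|\Big(\bigotimes_iB_{i,x_i}\Big)\phi\Big\|^2.\tag{10}$$

*Proof.* Let $\mathcal I_n$ denote mutual information across $W^n$. By Fano's inequality and data processing, some code with a pure state $\psi$ has an input distribution $U_0$ with $\mathcal I_n(U_0)\ge n(\sum_iR_i-\varepsilon)$.

Average each transmitter's POVM over its message. By Naimark's theorem, the averaged POVM extends to a projective measurement $\{\Pi_{i,x_i^n}\}$ on a finite-dimensional space $\mathcal K_i\supseteq\mathcal H_i$. Since the messages are independent, $U_0(x^n)=\|(\bigotimes_i\Pi_{i,x_i^n})\psi\|^2$.

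*Step 1: a penalized maximization.* Let $\mathcal F$ be the set of functions

$$F(x^n)=\Big\|\Big(\bigotimes_i\Pi_{i,x_i^n}\,\sigma_i^{\alpha/2}\Big)\phi\Big\|^2,$$

where each $\sigma_i$ is a density operator on $\mathcal K_i$ and $\|\phi\|\le1$. This set is compact. Every $F\in\mathcal F$ has total mass at most 1, so $D(U\|F)=\sum U\log(U/F)\ge0$ for every distribution $U$. Define

$$J(U,F)=\mathcal I_n(U)-\kappa^{-1}D(U\|F).$$

By upper semicontinuity, $J$ attains its maximum $J^*$ over distributions $U$ and $F\in\mathcal F$. Fix a maximizer $(U,F)$, together with the $\sigma_i$ and $\phi$ that define $F$.

Choosing instead the vector $\psi$ and the maximally mixed states on the $\mathcal H_i$ gives a member $F_0\ge2^{-K\alpha nE}U_0$ of $\mathcal F$. Therefore

$$n\Big(\sum_iR_i-\varepsilon-\frac{K\alpha E}\kappa\Big)\le J^*\le\mathcal I_n(U)\le\sum_{j=1}^n\mathcal I(U_j),$$

where $U_j$ is the marginal of $U$ at channel use $j$. Choose $j$ with the largest $\mathcal I(U_j)$ and put $P=U_j$. This gives (9).

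*Step 2: stationarity.* Among distributions with the same support as $U$, the function $J(\cdot,F)$ is differentiable and is maximized at $U$. Hence the left side of the following equation is constant on that support:

$$D\big(W^n(\cdot|x^n)\,\big\|\,UW^n\big)-\frac1\kappa\log\frac{U(x^n)}{F(x^n)}=J^*.\tag{11}$$

Here $UW^n$ is the output distribution. The constant equals $J^*$ by averaging over $U$.

*Step 3: conditioning on one letter.* Let $\Pi^{(j)}_{i,x_i}$ be the sum of $\Pi_{i,x_i^n}$ over the strings whose $j$-th letter is $x_i$. Apply (7) to $\sigma_i$ and this measurement to obtain $\sigma_{i,x_i}$ and $B_{i,x_i}$.

Fix $x$ with $P(x)>0$, and let $\mathcal E$ be the event that the input at use $j$ is $x$. By (8),

$$F(x^n)\mathbf 1_{\mathcal E}(x^n)=\Big\|\Big(\bigotimes_i\Pi_{i,x_i^n}\,\sigma_{i,x_i}^{\alpha/2}\Big)\Big(\bigotimes_iB_{i,x_i}\Big)\phi\Big\|^2 .$$

Since $F>0$ on the support of $U$, we have $\nu(x)>0$. The same identity shows that $F'=F\mathbf 1_{\mathcal E}/\nu(x)$ belongs to $\mathcal F$.

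Let $U'=U(\cdot\,|\,\mathcal E)$. Averaging (11) over $U'$ yields

$$J(U',F')=J^*-D(U'W^n\|UW^n)+\frac1\kappa\log\frac{P(x)}{\nu(x)} .$$

The left side is at most $J^*$. By data processing, $D(U'W^n\|UW^n)\le D(U'\|U)=\log(1/P(x))$. Thus $\log(P(x)/\nu(x))\le\kappa\log(1/P(x))$, which is (10). ∎

**Lemma 3.** *Let $W$ be a MAC with $N$-bit inputs and let $\lambda=N^{1/(12K)}$. Suppose that $\|\phi\|\le1$ and that $\|L_{i,x_i}\|^2\le\lambda p_i(x_i)$ for distributions $p_i$. Put $\tilde\nu(x)=\|(\bigotimes_iL_{i,x_i})\phi\|^2$. Then every input distribution $P$ satisfies*

$$\mathcal I(P)\le\mathcal C_s^{\rm C}(W)+KN\|P-\tilde\nu\|_1+O(N^{5/6}).$$

*Proof.* Let $p=\prod_ip_i$. The function $\tilde\nu$ vanishes outside the support of $p$. On that support, put $g=\tilde\nu/p$ and $G_{i,x_i}=L_{i,x_i}^\dagger L_{i,x_i}/(\lambda p_i(x_i))$, so that $0\le G_{i,x_i}\le I$. For a fixed $i$,

$$g(x)=N^{1/12}\langle u_{x_i},w_{x_{-i}}\rangle,\qquad u_{x_i}=G_{i,x_i}\phi,\qquad w_{x_{-i}}=\Big(\bigotimes_{l\ne i}G_{l,x_l}\Big)\phi,$$

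and these vectors have norm at most 1.

Let $\delta=N^{-1/4}$ and $\Sigma=\mathbb E_p[w_{x_{-i}}w_{x_{-i}}^\dagger]$. Since $\operatorname{Tr}\Sigma\le1$, the eigenvectors with eigenvalue above $\delta^2$ span a space $V$ of dimension at most $\sqrt N$. The unit ball of $V$ can be partitioned into at most $(3/\delta)^{2\sqrt N}$ sets of diameter at most $2\delta$. Group the symbols $x_i$ into cells according to the set that contains the projection of $u_{x_i}$ onto $V$.

If $x_i,x_i'$ lie in one cell and $e=u_{x_i}-u_{x_i'}$, then

$$\mathbb E_p|\langle e,w_{x_{-i}}\rangle|^2=\langle e,\Sigma e\rangle\le(2\delta)^2+\delta^2\|e\|^2\le8\delta^2 .$$

Let $\mathsf A_i$ average a function over the cell of $x_i$ with respect to $p_i$. The last bound gives $\|g-\mathsf A_ig\|_{L^1(p)}\le3N^{-1/6}$.

Construct such cells for every $i$. The $\mathsf A_i$ are contractions on $L^1(p)$, so the nonnegative function $\omega=p\cdot\mathsf A_1\cdots\mathsf A_Kg$ satisfies

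$$\|P-\omega\|_1\le\tau:=\|P-\tilde\nu\|_1+3KN^{-1/6}.$$

If $\tau\ge1$, the claim follows from $\mathcal I(P)\le KN\tau$. Otherwise, normalize $\omega$ to a distribution $\bar\omega$, which satisfies $\|P-\bar\omega\|_1\le2\tau$. On each product of cells, $\bar\omega$ is proportional to $p$. It is therefore a mixture of at most $(3/\delta)^{2K\sqrt N}$ product distributions. By (1)–(3),

$$\mathcal I(P)\le\mathcal C_s^{\rm C}(W)+2K\sqrt N\log(3N^{1/4})+KN\tau+1,$$

which proves the claim. ∎

*Proof of Proposition 1.* Apply Lemma 2 with

$$\lambda=N^{1/(12K)},\qquad\alpha=\min\Big\{1,\frac{\log(2/\theta)}{\log\lambda}\Big\},\qquad\kappa=\frac{\sqrt{\alpha E}}N .$$

These choices give

$$\frac{\alpha E}\kappa=\kappa N^2=N\sqrt{\alpha E}\le N\sqrt{12K\,\theta\log(2/\theta)}.\tag{12}$$

By (10) and the inequality $1-t^\kappa\le\kappa\ln(1/t)$,

$$\sum_x\big(P(x)-\nu(x)\big)_+\le\kappa\sum_xP(x)\ln\frac1{P(x)}\le\kappa KN.\tag{13}$$

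*Case $\alpha=1$.* Lemma 1 gives $\nu\le p$ for a product distribution $p$. Then (13) implies $\frac12\|P-p\|_1\le\kappa KN$. By (1) and (3), $\mathcal I(P)\le\mathcal C_s^{\rm C}+\kappa K^2N^2+1$. Since $E\ge1/N$, we have $1\le N\sqrt\theta$.

*Case $\alpha<1$.* By Lemma 1, $\nu$ has total mass at most 1, so (13) gives $\|P-\nu\|_1\le2\kappa KN$. Take the operators $L_{i,x_i}$ from Lemma 1. As $\lambda^{-\alpha}=\theta/2$, they satisfy $\|B_i-L_i\|_{\rm col}\le\sqrt\theta\le1$. Define

$$v=\bigoplus_x\Big(\bigotimes_iB_{i,x_i}\Big)\phi,\qquad\tilde v=\bigoplus_x\Big(\bigotimes_iL_{i,x_i}\Big)\phi .$$

Then $\|v\|\le1$, $\|\tilde v\|\le2^K$, and $\|v-\tilde v\|\le(1+\sqrt\theta)^K-1\le2^K\sqrt\theta$. By the Cauchy–Schwarz inequality,

$$\|\nu-\tilde\nu\|_1\le\|v-\tilde v\|\,(\|v\|+\|\tilde v\|)=O(\sqrt\theta).$$

Also, $\alpha<1$ forces $\theta>2/\lambda>N^{-1/3}$, and hence $N^{5/6}\le N\sqrt\theta$. We can now apply Lemma 3.

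In both cases,

$$\mathcal I(P)\le\mathcal C_s^{\rm C}+2\kappa K^2N^2+O(N\sqrt\theta).$$

Combining this with (9) and (12), and letting $\varepsilon\to0$, completes the proof. ∎

**Remark 2.** For $N^{-1/3}\le\theta\le1$, the logarithmic factor can be removed for letter-by-letter schemes such as that of [1]. Suppose that each channel input comes from a message-dependent measurement on a fresh copy of a pure state $\psi$. Suppose also that the reduced states $\psi_i$ have entropy at most $E$.

Let $T_i$ project onto the eigenvalues of $\psi_i$ that are at least $1/\lambda$. Markov's inequality gives $\|(I-T_i)\psi\|^2\le E/\log\lambda=12K\theta$. For the message-averaged POVM $\{\Lambda_{i,x_i}\}$ at one channel use, put $L_{i,x_i}=\Lambda_{i,x_i}^{1/2}T_i$. Then $\|L_{i,x_i}\|^2\le\lambda\operatorname{Tr}(\Lambda_{i,x_i}\psi_i)$. With $\phi=\psi$, the input distribution $P$ at that use satisfies $\|P-\tilde\nu\|_1=O(\sqrt\theta)$. Lemma 3 bounds the gain by $O(N\sqrt\theta)$. The scheme below attains this order.

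#### 2) Achievability

Let $\beta_r$ be the probability that at least $3r/4$ of $r$ fair signs are positive. Then $\beta_1=1/2$, and $\beta_r\le e^{-r/8}$ by Hoeffding's inequality.

**Proposition 2.** *Fix $K$ and $r$. For all large $N$, the bases in Definition 2 can be chosen so that the game channel has the following properties.*

1. *Even with a joint receiver, $\mathcal C_s^{\rm C}\le\max\{1,K\beta_r\}N+O(\log N)$.*
2. *With separate receivers and entanglement rate $19(K-1)r\log N$, the sum capacity is at least $(1-K^2e^{-r/25})KN-O(\log N)$.*
3. *If $K=2$ and $r=1$, the sum capacity in part 2 is at least $1.79N$. Moreover, for every $E=\theta\log N\in[1/N,\log N]$, the sum capacity with separate receivers and entanglement rate $E$ is at least $(1+0.24\sqrt\theta)N-O(\log N)$.*

The next lemma shows that classical players gain little by restricting their questions, unless one of them keeps very few.

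**Lemma 4.** *Let $s=N^4$. For large $N$, the following holds with probability at least $1-2^{-N}$ over the bases. For all players $i\ne i'$, all fixed answer labels $a_i,a_{i'}$, and all sets $S\subseteq\mathcal Q_i$, $T\subseteq\mathcal Q_{i'}$ of size $s$, the pair passes on at most a fraction $\beta_r+1/N$ of $S\times T$.*

*Proof.* Independent uniform unit vectors in $\mathbb R^d$ satisfy $\Pr(|\langle u,v\rangle|>t)\le2e^{-dt^2/2}$ [20, Lemma 2.2]. Take $t=s^{-2}$. Except with probability $2^{O(N)}e^{-N^2/2}$, any two vectors from different bases have inner product at most $s^{-2}$ in absolute value.

Fix $i,i',a_i,a_{i'},S,T$. Condition on the vectors selected by player $i'$ for the questions in $T$, and assume that they obey this bound. In each round, their $s\times s$ Gram matrix $\Gamma$ has eigenvalues in $[1-1/s,1+1/s]$.

The vectors selected by player $i$ are independent and uniform on the sphere. For each of them, the signs of its $s$ inner products are distributed as the signs of an $\mathcal N(0,\Gamma)$ vector. The density of that vector is at most

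$$\Big(\frac{s+1}{s-1}\Big)^{s/2}\le3$$

times the density of $\mathcal N(0,(1+1/s)I)$. The joint law of all $rs^2$ signs is therefore at most $3^{rs}$ times the uniform law.

By Hoeffding's inequality, the passing fraction exceeds $\beta_r+1/N$ with conditional probability at most $3^{rs}e^{-2s^2/N^2}=2^{O(N^4)}e^{-2N^6}$. A union bound over the $2^{O(N^5)}$ choices of $i,i',a_i,a_{i'},S,T$ completes the proof. ∎

*Proof of Proposition 2.* *Choice of bases.* Use the strategy of Section III-A with $\eta^2=1/2$. After averaging over the bases, the rounds are independent. By (5) and (6), each is positive with probability at least $1/2+1/\sqrt{2\pi}>0.8989$. Hoeffding's inequality and a union bound over pairs give $\mathbb Ep_w\ge1-K^2e^{-r/25}$. For $K=2$ and $r=1$, we have directly $\mathbb Ep_w>0.8989$. Fix bases that satisfy Lemma 4 and (5) and have $p_w\ge\mathbb Ep_w-2^{-N}$.

*Part 1.* Call a distribution on $\mathcal Q_i$ *wide* if all its probabilities are at most $1/s$, and *narrow* if it is supported on fewer than $s$ points. Every distribution $\pi$ is a mixture of a wide one and a narrow one. To see this, let $t$ be its $s$-th largest probability and write $\pi=\min\{\pi,t\}+(\pi-t)_+$. The first summand has mass at least $st$.

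Hence every product input distribution is a mixture of at most $\prod_i2|\mathcal A_i|=2^{O(\log N)}$ product distributions in which each answer is fixed and each question is wide or narrow. By (1) and (2), it suffices to bound $\mathcal I$ for these components.

If at most one question is wide, then $\mathcal I\le H(X)\le m+(K-1)\log s$. Suppose instead that two are wide. A wide distribution is a mixture of uniform distributions on $s$-element sets, so Lemma 4 gives $\Pr(\text{win})\le\beta_r+1/N$. Then

$$\mathcal I=H(Y)-H(Y|X)\le Km\Pr(\text{win})\le K\beta_rN+K.$$

*Part 2.* Playing a fixed quantum strategy at every channel use produces a memoryless IC from the questions to the outputs. With independent uniform questions, treating interference as noise achieves all rates $R_i<I(Q_i;Y_i)$ [18, Ch. 6]. Since $\Pr(Y_i\ne Q_i)\le1-p_w$, Fano's inequality gives

$$\sum_iI(Q_i;Y_i)\ge K(p_wm-1).\tag{14}$$

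Each transmitter holds $(K-1)r\log(d+1)\le19(K-1)r\log N$ qubits per channel use. This proves part 2 and the first claim of part 3.

*Part 3.* For $K=2$ and $r=1$, equation (5) gives $p_w=\frac12+\eta\sqrt{1-\eta^2}\,\bar Z$, where $\bar Z$ is the average of $Z$ over the questions. Our choice of bases ensures $\bar Z\ge0.79$. Now take $\eta^2=\theta/40$. Then $p_w\ge\frac12+0.12\sqrt\theta$, and (14) gives the stated sum rate.

It remains to meet the dimension constraint. In the Schmidt decomposition of $\psi_\eta^{\otimes n}$, keep only the strings with at most $2\eta^2n$ nonzero letters, and normalize. By the law of large numbers, the trace distance to $\psi_\eta^{\otimes n}$ tends to zero, so the error probability still vanishes. Since $\theta\ge1/(N\log N)$, the local dimension for large $N$ is at most

$$\Big(\frac{ed}{2\eta^2}\Big)^{2\eta^2n}\le\big(20eN^{19}\log N\big)^{\theta n/20}\le2^{nE}.$$

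This completes the proof. ∎

*Proof of Theorem 1.* The upper bound is Proposition 1. For $K=2$, parts 1 and 3 of Proposition 2 give a gain of at least $0.24N\sqrt\theta-O(\log N)$, both as a MAC and as an IC. Since $N\sqrt\theta\ge\sqrt{N/\log N}$, this exceeds $N\sqrt\theta/5$ for large $N$, uniformly in $E$. For $K>2$, add $K-2$ players with one question and one answer each. ∎

*Proof of Theorem 2.* Part 1 follows from Theorem 1 and monotonicity in $E$. For part 2, fix $r$ with $Ke^{-r/8}\le1$. Eventually $E_N\ge19(K-1)r\log N$, so Proposition 2 gives

$$\liminf_{N\to\infty}\frac{\Delta_K(N,E_N)}N\ge K-1-K^3e^{-r/25}.$$

Let $r\to\infty$ and use (4). ∎

## IV. Conclusion and Discussion

For a fixed number of transmitters with $N$-bit inputs, an entanglement rate of order $\log N$ is necessary for a MAC to gain a constant fraction of $N$ in sum capacity. On suitable game channels, it is also sufficient. Below this scale, it is better on these channels to use weak entanglement at every channel use than strong entanglement at a few.

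Three questions remain open. First, the bounds in Theorem 1 differ by a factor of order $\sqrt{\log(2/\theta)}$. Remark 2 removes this factor for letter-by-letter schemes when $\theta\ge N^{-1/3}$, but we have not removed it for general block codes.

Second, for an IC, Proposition 1 compares the entangled sum capacity with the classical sum capacity of the merged MAC. It does not give a comparison with the classical sum capacity of the IC itself.

Third, our games are random, and the quantum strategies we use do not win with certainty. It would be interesting to know whether pseudo-telepathy games, as in [1], can give a gain of order $N$ through perfect strategies on $O(\log N)$ qubits.
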